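# On the Error Constant of Mean-Field Models with Positive Rates: Global Stability Meets Sard's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying proved that the stationary mean-square error of a mean-field approximation with $M$ nodes is $O(1/M)$ when the mean-field model is twice continuously differentiable, globally asymptotically stable and locally exponentially stable. We study how the hidden constant depends on global stability. Fix the number $n$ of node states, a positive lower bound and a $C^2$ bound on the transition rates, and the local stability constants. Let $T$ bound the time that trajectories need to reach the locally stable neighborhood. Perturbation arguments give a constant exponential in $T$. We prove that the constant is $O(T)$, and that it is bounded independently of $T$ when $n\le4$.

Both statements are sharp. For suitable fixed bounds, we construct models whose constant is $\Omega(T^{3/4})$ for every $n\ge5$ and $\Omega(T)$ for every $n\ge7$. With a $C^1$ bound in place of the $C^2$ bound, the worst-case constant is $\Theta(1)$ for $n\le3$ and $\Theta(T)$ for $n\ge4$.

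## I. Introduction

A mean-field model replaces a continuous-time Markov chain (CTMC) of $M$ interacting nodes by a differential equation for the fractions of nodes in each state. Its equilibrium $x^*$ is then used to predict the steady state $x^{(M)}(\infty)$. Using Stein's method, Ying [1] showed that

$$\mathcal E_M:=E\|x^{(M)}(\infty)-x^*\|^2=O(1/M)\tag{1}$$

for $C^2$ models that are globally asymptotically stable and locally exponentially stable. Later work bounded the bias [2], identified the leading coefficient [3], gave calculable bounds for the power-of-two-choices model [4], and treated time-uniform errors [5] and heterogeneous nodes [6].

To apply (1) at a given $M$, one needs its constant. Stein's method obtains it from the sensitivity of trajectories to their initial conditions, and the estimate in [1, Section IV] is exponential in the reciprocal of the decay rate. More generally, if trajectories need time $T$ to come near $x^*$, Gronwall's inequality gives the constant $e^{CT}$. Yet the leading coefficient in [3] depends only on the model near $x^*$. How much of the dependence on $T$ is real?

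We consider models in which nodes change state one at a time, at rates bounded away from zero and bounded in $C^2$. These bounds and the local stability constants are held fixed.

- The constant is $O(T)$, and a constant independent of $T$ is valid once $M\ge CT$. With at most four node states, a constant independent of $T$ is valid for every $M$ (Theorem 1).
- With five states the constant can be $\Omega(T^{3/4})$. With seven states the error can remain of order one for all large $M$ up to $cT$, so the linear bound is optimal (Theorem 2).
- Without the lower bound on the rates, the constant can be exponential in $T$, already with three states (Section II).

We know of no earlier subexponential upper bound, or unbounded lower bound, for this class of models with positive rates.

The proofs draw on several known ideas. Computing relative entropy under the law of independent nodes is the reversed-entropy idea discussed by Lacker [7]. The action of a path comes from Freidlin–Wentzell theory [8], applied to mean-field CTMCs in [9].

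The closest work on the dimension threshold is by Fathi, Figalli and Rifford [10], who compare chain recurrence with recurrence at zero action. Their Theorem 1.6 covers dimensions one and two, and dimension three for nonvanishing or $C^{3,1}$ fields. We adapt their argument, which builds on Mather's, to the Lipschitz and $C^{1,1}$ limits that arise here.

Our examples start from Whitney's counterexample to Sard's theorem at low smoothness [11]. Its connection with chain recurrence is discussed in [10, Section 4.4], and related self-similar coordinates appear in [12]. We also use the known fact that noise shortens passages near a saddle [13]. The additional difficulty is to make the differential equation globally stable while the stationary CTMC stays away from its equilibrium.

## II. Mean-Field Models

Let $\Delta$ be the probability simplex in $\mathbb R^n$, $n\ge2$, and let $X(t)=x^{(M)}(t)$ record the fractions of nodes in each state. A node in state $i$ moves to $j\ne i$ at rate $\lambda_{ij}(X)\ge0$. The mean-field model is

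$$\dot x=f(x)=\sum_{i\ne j}x_i\lambda_{ij}(x)(e_j-e_i).$$

It is perfect in the sense of [1]. We write $\varphi_t$ for its flow, and $G$ and $\pi$ for the generator and stationary distribution of the CTMC.

For an integer $k\ge1$ and numbers $\Lambda,T\ge1$, consider four conditions.

- **Partial derivative condition:** The rates are $C^k$, and they and their derivatives up to order $k$ are bounded by $\Lambda$.
- **Positive rate condition:** $\lambda_{ij}\ge1/\Lambda$ for all $i\neq j$.
- **Local stability condition:** $\|\varphi_t(x)-x^*\|\le\Lambda e^{-t/\Lambda}\|x-x^*\|$ for all $t\ge 0$ and all $x$ in $\mathcal B=\{x\in\Delta:\|x-x^*\|\le1/\Lambda\}$.
- **Global stability condition:** Every trajectory visits $\mathcal B$ during $[0,T]$.

By compactness, every globally asymptotically stable and locally exponentially stable model with strictly positive $C^k$ rates satisfies them for some $\Lambda$ and $T$. Define

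$$K_{n,k}(\Lambda,T)=\sup M\mathcal E_M,$$

where the supremum is over all $M$ and all models satisfying the four conditions.

Positive constants $c,C$ may change from line to line and never depend on $M$ or $T$. We use two standard estimates, which need only the partial derivative condition. First,

$$E_x\|X(t)-\varphi_t(x)\|^2\le Ce^{Ct}/M.\tag{2}$$

Second, fix $\eta,t_*>0$. Call a sample path *faithful* up to time $S$ if $\|X(s+t)-\varphi_t(X(s))\|\le\eta$ for all $s\le S$ and $t\le t_*$. With constants that depend on $\eta$ and $t_*$,

$$P_x(\text{not faithful up to time }S)\le C(1+S)e^{-cM}.\tag{3}$$

Both follow from Gronwall's inequality and the $L^2$ and exponential bounds for the martingale $X(t)-\int_0^tf(X)\,ds$ [14]. For (3), take a union bound over the windows $[i,i+t_*+1]$.

Put $t_0=\Lambda\log(4\Lambda)$. The map $\varphi_{T+t_0}$ divides every distance to $x^*$ by at least $4$. Stationarity and (2) give $\mathcal E_M\le\mathcal E_M/8+e^{CT}/M$. The following example shows that this exponential bound is attained if the positive rate condition is dropped.

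**Example:** Take an SIS model with susceptible states $1,2$ and infected state $3$. Fix a large odd $M$, put $w=x_1-x_2$, and let

$$\lambda_{12}=\lambda_{21}=1,\qquad\lambda_{31}=\lambda_{32}=\tfrac12,\qquad\lambda_{13}=\lambda_{23}=2x_3+m(w),$$

where $m(w)=M^{-k}\cos^2(\pi Mw/2)+\epsilon$. The $C^k$ norms are bounded uniformly in $M$, and

$$\dot w=-(2+\lambda_{13})w,\qquad\dot x_3=x_3(1-2x_3)+(1-x_3)m(w).$$

The equilibrium has $w=0$ and $x_3^*\ge1/2$, with uniform local stability constants. After time $O(\log M)$ we have $m(w)\ge M^{-k}/2$, so logistic growth gives $T=O(\log M)$.

In the CTMC, however, $Mw$ is odd whenever $x_3=0$. The epidemic therefore restarts only at rate $M\epsilon$, and $\pi$ concentrates on $\{x_3=0\}$ as $\epsilon\downarrow0$. For small $\epsilon>0$ we get $M\mathcal E_M\ge M/5\ge e^{cT}$. $\square$

## III. Relative Entropy for the Error Constant

**Theorem 1.** *There are constants $c,C$, depending only on $n$ and $\Lambda$, such that the following hold under the four conditions.*

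*(a) $\mathcal E_M\le C/M+e^{CT-cM}$ for every $M$. In particular, $K_{n,k}(\Lambda,T)=O(T)$.*

*(b) If $n\le3$, or if $n=4$ and $k\ge2$, then $\mathcal E_M\le C/M$ for all $M$ and $T$.*

**Theorem 2.** *Let $k\ge1$ and $n\ge k+3$. For every sufficiently large $\Lambda$ there are $c,M_0,T_0>0$ such that the following hold for each $T\ge T_0$.*

*(a) Some model satisfying the four conditions has $\mathcal E_M\ge c$ for some $M\ge cT^{(k+1)/(2k)}$.*

*(b) If $n\ge k+5$, some model satisfying the four conditions has $\mathcal E_M\ge c$ for every $M$ with $M_0\le M\le cT$.*

*Remark.* The models in Theorem 2 depend on $T$, as they must, but $n$ and $\Lambda$ do not. Theorem 1(b) still requires global stability, although it needs no estimate of its speed.

Theorem 2 is proved in Section IV. We prove Theorem 1 after two lemmas.

Let $\mu=1/(4n\Lambda^2)$ and $\Delta_j=\{x\in\Delta:\min_ix_i\ge j\mu\}$ for $j=1,2$. Since $f_i\ge1/\Lambda-n\Lambda x_i$, both sets are forward invariant and $\varphi_1(\Delta)\subset\Delta_2$. For a Lipschitz path $\psi$ in $\Delta$, put $v=\dot\psi-f(\psi)$. Call the path *admissible* if $v=0$ whenever $\psi\notin\Delta_1$. Its *action* is $I(\psi)=\int\|v\|^2$.

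**Lemma 1.** *If $\psi:[0,t]\to\Delta$ is admissible and $X(0)=\psi(0)$, then*

$$P\big(\|X(t)-\psi(t)\|\le2/\sqrt M\big)\ge\exp\big(-C(1+t+MI(\psi))\big).$$

*Only the first two conditions enter $C$.*

*Proof.* Let $\tilde P$ be the law under which the nodes, started from the same states, move independently at the time-dependent rates

$$\tilde\lambda_{ij}=\lambda_{ij}(\psi)+\frac{(v_j-v_i)^+}{n\psi_i}.$$

The last term is taken to be zero when $v=0$. Because $\sum_iv_i=0$, the path $\psi$ solves the linear forward equation for these rates. Hence $\tilde EX(s)=\psi(s)$, and independence gives $\tilde E\|X(s)-\psi(s)\|^2\le1/M$ for every $s$.

The likelihood formula for jump processes and the inequality $a\log(a/b)-a+b\le(a-b)^2/b$ give

$$D(\tilde P\,\|\,P)\le M\Lambda\,\tilde E\int_0^t\sum_{i\ne j}\big(\tilde\lambda_{ij}-\lambda_{ij}(X)\big)^2ds\le C(t+MI(\psi)).$$

The event $A$ in the statement has $\tilde P(A)\ge3/4$. The lemma follows from the entropy inequality $\tilde P(A)\log(1/P(A))\le D(\tilde P\,\|\,P)+\log2$. $\square$

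**Lemma 2.** *Suppose that every $x\in\Delta$ is joined to $\mathcal B$ by an admissible path of duration at most $t$ and action at most $I$. Then, with $c,C$ depending only on $n$ and $\Lambda$,*

$$\mathcal E_M\le C/M+\exp\big(C(1+t)+(CI-c)M\big).$$

*Proof.* Since $\mathcal E_M\le2$, we may assume $M\ge16\Lambda^2$. Extend each path along the flow to a common duration $mt_0\in[t+t_0,t+2t_0]$, with $m$ an integer. It then ends within $1/(4\Lambda)$ of $x^*$. By Lemma 1,

$$P_x(X(mt_0)\in\mathcal B)\ge p:=e^{-C(1+t+MI)}$$

for every state $x$. By (3), $P_x(X(t_0)\notin\mathcal B)\le Ce^{-cM}$ for $x\in\mathcal B$.

In the steady state, the probabilities of passing from $\mathcal B$ to $\mathcal B^c$ and from $\mathcal B^c$ to $\mathcal B$ between times $0$ and $mt_0$ are equal. Thus $p\,\pi(\mathcal B^c)\le Cme^{-cM}$. Finally, $\varphi_{t_0}$ divides distances to $x^*$ by at least $4$ on $\mathcal B$, so (2) gives

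$$\mathcal E_M\le\mathcal E_M/8+4\pi(\mathcal B^c)+C/M.\qquad\square$$

*Proof of Theorem 1.* For (a), apply Lemma 2 to the trajectories themselves, with $I=0$ and $t=T$. The resulting bound is $O(1/M)$ when $M$ exceeds a large multiple of $T$. For smaller $M$, use $\mathcal E_M\le2$.

For (b), fix $I>0$ with $CI<c/2$ in Lemma 2. It suffices to find one $t$, valid for all models and all $T$, such that each point of $\Delta_2$ is joined to $\mathcal B$ in time $t$ with action at most $I$.

Suppose there is none. Then there are drifts $f_m$, with equilibria $x_m^*\in\Delta_2$, and points $x_m\in\Delta_2$ for which time $m$ does not suffice. Along a subsequence, $x_m\to x$, $x_m^*\to x^*$ and $f_m\to f$ uniformly. The limit $f$ is Lipschitz, and $Df$ is Lipschitz if $k\ge2$. For the rest of the proof, $\varphi$ is the flow of $f$.

Let $U(y)$ be the infimum of the $f$-actions of paths in $\Delta_1$ from $x$ to $y$, over all durations. Then $U(x)=0$, and $U$ does not increase along the flow. Appending a unit-speed segment shows that $U$ is Lipschitz.

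We have $U(x^*)>0$. Otherwise, take a path from $x$ to $x^*$ of action less than $I/2$ and precede it by the segment from $x_m$ to $x$. For large $m$, this path contradicts the choice of $x_m$.

We claim that

$$\mathcal V=\{U(w):w\in\Delta_2,\ U(\varphi_4(w))=U(w)\}$$

has Lebesgue measure zero. We use Ferry's lemma [10, Appendix A]: *if a real function on a subset of $\mathbb R^l$ satisfies $|g(y)-g(y')|\le C\|y-y'\|^p$ with $p>1$ and $p\ge l$, then its image has measure zero.*

Let $w$ be as in the definition of $\mathcal V$, let $y=\varphi_t(w)$ with $1\le t\le3$, and let $\|y'-y\|\le\mu$. For $s\in[0,1]$, the paths

$$\varphi_{t-1+s}(w)+s(y'-y),\qquad\varphi_{t+s}(w)+(1-s)(y'-y)$$

lie in $\Delta_1$ and have action at most $C\|y'-y\|^2$. The first goes from a point of value $U(y)$ to $y'$. The second goes from $y'$ to a point of value $U(y)$. Therefore

$$|U(y')-U(y)|\le C\|y'-y\|^2.\tag{4}$$

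Since $U$ is bounded, (4) extends to all $y'\in\Delta_1$. If $n\le3$, the simplex has dimension at most two, and Ferry's lemma proves the claim. If $n=4$ and $k\ge2$, there are three cases.

- If $f(w)\ne0$, then $\varphi_{[1,3]}(w)$ meets a plane on which one coordinate is a rational constant. Apply (4) and Ferry's lemma on each of these countably many planes.
- The points with $f(w)=0$ and $Df(w)\ne0$ lie on countably many $C^1$ surfaces. Apply (4) and Ferry's lemma in their charts.
- If $f(w)=0$ and $Df(w)=0$, then $\|f\|\le C\|w'-w\|^2$ on the segment from $w$ to $w'$. Traversing it in either direction at speed $\|w'-w\|^2$ gives $|U(w')-U(w)|\le C\|w'-w\|^3$. Apply Ferry's lemma with $l=p=3$.

This proves the claim. Choose $\sigma\in(0,U(x^*))\setminus\mathcal V$ and put $A=\{y\in\Delta_2:U(y)\le\sigma\}$. Then $U\circ\varphi_4<\sigma$ on the compact set $A$. For large $m$, the time-$4$ map of $f_m$ therefore sends $A$ into itself, and $x_m\in A$. Global stability forces $x_m^*\in A$. Hence $U(x^*)\le\sigma$, a contradiction. $\square$

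**Corollary 1.** *Fix $n$ and a sufficiently large $\Lambda$, and let $T\to\infty$.*

- *$K_{n,1}$ is $\Theta(1)$ for $n\le3$ and $\Theta(T)$ for $n\ge4$.*
- *$K_{n,2}$ is $\Theta(1)$ for $n\le4$ and $\Theta(T)$ for $n\ge7$. For $n=5,6$ it lies between $cT^{3/4}$ and $CT$.*

*Proof.* Equal constant rates give $M\mathcal E_M=1-1/n$. The rest follows from Theorems 1 and 2. $\square$

## IV. Whitney's Construction

This section proves Theorem 2. We fold a long valley of width $\delta$ into a cube. The mean-field trajectory settles on the valley floor and climbs it in time $O(\delta^{-2k})$. In part (a), noise keeps the CTMC off the floor, where the drift points downward. In part (b), noise drives a clock that repeatedly returns the CTMC to the bottom.

Put $d=k+2$, $Q=[-1,1]^d$ and $\xi=(\xi_1,\xi_\perp)\in\mathbb R\times\mathbb R^{d-1}$. All estimates are uniform in $\delta$ and on bounded sets of $\xi$.

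**Lemma 3.** *There is $\rho\in(0,1)$ such that, for each $\delta=\rho^J$ with $J\ge1$ an integer, there are smooth maps $Y:\mathbb R^d\to\mathbb R^{d-1}$ and $u:\mathbb R^d\to\mathbb R$ and a smooth unit vector field $\tau$ with the following properties. Write $r=(\|Y\|^2+\delta^2)^{1/2}$.*

1. *Outside $Q$, $Y=\xi_\perp$ and $\tau=e_1$. On $Q$, $\|Y\|_\infty\le1$.*
2. *$(DY)\tau=0$, $DY\,DY^\top\succeq cI$, and $\|D^mY\|\le Cr^{1-m}$ for $1\le m\le k+1$.*
3. *$\tau\cdot\nabla u\ge c\delta^k$, and $\|D^mu\|\le Cr^{k+1-m}$ for $m=1,2$.*
4. *$u=\delta^k\xi_1$ for $\xi_1\le-2$, and $u=\bar u+\delta^k\xi_1$ for $\xi_1\ge2$, where $\bar u\in[1,2]$. In between, $|u|\le4$.*

*Proof.* Take a large integer $1/\rho$, and put $N=\rho^{-(k+1)}$ and $\ell=1/(4N)$. Because $d>k+1$, there are $N$ maps $B_i(\xi)=c_i+\rho\xi$ whose cubes $B_i(3Q)$ are disjoint and interior to $Q$. There are also $N$ maps $A_i(s,y)=(s_i+\ell s,\rho y)$ whose boxes $A_i(3Q)$ are disjoint and interior to $Q$.

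Choose a diffeomorphism $\Theta$ of $\mathbb R^d$, equal to the identity outside $Q$, with $\Theta\circ B_i=A_i$ on $3Q$. To obtain it, shrink the cubes, move them without collisions to the centers of the boxes, stretch them along the axes, and apply the isotopy extension theorem.

Let $\Psi_0$ be the identity. Let $\Psi_{j+1}$ equal $A_i\circ\Psi_j\circ B_i^{-1}$ on $B_i(Q)$ and $\Theta$ elsewhere. By induction, each $\Psi_j$ is a diffeomorphism equal to the identity outside $Q$. Write $\Psi_J=(s,Y)$, and let $\tau$ be the unit vector along $(D\Psi_J)^{-1}e_1$.

For a word $\mathbf i$ of length $j$, let $A_{\mathbf i}$ and $B_{\mathbf i}$ be the corresponding compositions, so that $A_{\mathbf i}(s,y)=(s_{\mathbf i}+\ell^js,\rho^jy)$. The *level* of $\xi$ is the largest $p\le J$ such that $\xi\in B_{\mathbf i}(Q)$ for some word of length $p$. Points outside $Q$ have level $0$.

Near a point of level $p$, we have $\Psi_J=A_{\mathbf i}\circ\Theta\circ B_{\mathbf i}^{-1}$, with $\Theta$ omitted if $p=J$. Hence $DY\,DY^\top\succeq cI$ and

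$$r\le C\rho^p,\quad\|D^mY\|\le C\rho^{p(1-m)},\quad\|D^ms\|\le C\ell^p\rho^{-pm},\quad\tau\cdot\nabla s\ge c(\ell/\rho)^p.\tag{5}$$

This proves properties 1 and 2.

Let $S_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[2,\infty)$, with $S_0'>0$ on $[-1,1]$. Define the staircases

$$S_j(s)=N^{-j}\sum_{|\mathbf i|=j}S_0\big((s-s_{\mathbf i})/\ell^j\big).$$

The intervals $s_{\mathbf i}+\ell^j[-2,2]$ are disjoint, and $S_1-S_0$ is supported in $[-2,2]$. Thus $|S_j^{(m)}|\le CN^{-j}\ell^{-jm}$ for $m=1,2$, and $|S_{j+1}-S_j|\le N^{-j}$.

For $j\le J$, if $j=0$ or $\|Y\|_\infty\le3\rho^j$, then

$$\|D^m(S_j\circ s)\|\le C\rho^{j(k+1-m)}4^{-|p-j|},\qquad m=1,2.\tag{6}$$

Indeed, for $j\ge1$ the derivatives vanish unless $(s,Y)\in A_{\mathbf i}(3Q)$ for some word of length $j$. In that case $\xi\in B_{\mathbf i}(3Q)$, so $p\ge j-1$. Whenever $p\ge j-1$, the chain rule and (5) give the bound $C\rho^{j(k+1-m)}(\ell/\rho^m)^{p-j}$, and $\ell/\rho^m\le1/4$.

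Take a smooth $\chi:\mathbb R^{d-1}\to[0,1]$ that equals $1$ for $\|y\|_\infty\le2$ and $0$ for $\|y\|_\infty\ge3$. Define

$$u_j=S_0(s)+\sum_{i=1}^j\chi(Y/\rho^i)\,(S_i-S_{i-1})(s),\qquad u=\delta^ks+\sum_{j=0}^J\rho^{k(J-j)}u_j.$$

Each $u_j$ is a convex combination of the $S_i(s)$, with weights depending only on $Y$. This gives property 4 and $\tau\cdot\nabla u_j\ge0$. Near a point of $Q$ of level $p$ we have $u_p=S_p(s)$, so $\tau\cdot\nabla u_p\ge cN^{-p}\rho^{-p}=c\rho^{pk}$. Outside $Q$ we have $\tau\cdot\nabla s=1$. In both cases $\tau\cdot\nabla u\ge c\delta^k$.

It remains to bound $D^mu$. If $\|Y\|_\infty<2\rho^j$, then $u_j=S_j(s)$ locally. By (5) and (6), these indices and the term $\delta^ks$ together contribute at most $C\delta^{k+1-m}$.

For any other $j$, let $i\in\{1,\dots,j\}$ be the largest index with $\|Y\|_\infty\le3\rho^i$. Then $r$ is comparable to $\rho^i$, and locally

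$$u_j=S_{i-1}(s)+\chi(Y/\rho^i)(S_i-S_{i-1})(s).$$

Property 2 and (6) give $\|D^mu_j\|\le Cr^{k+1-m}$. If no such $i$ exists, then $u_j=S_0(s)$ locally and $r\ge c$, so the same bound holds. The weights $\rho^{k(J-j)}$ sum to at most $2$, which completes the proof. $\square$

**The valley field.** Put

$$\nu=DY^\top(DY\,DY^\top)^{-1}Y,\qquad a=\|Y\|^2/r^2,\qquad w=\|Y\|^2/\delta^2.$$

Then $(DY)\nu=Y$. Up to sign, $\tau$ is the normalized vector of signed maximal minors of $DY$. Lemma 3 therefore gives $\|D^m\tau\|+\|D^ma\|\le Cr^{-m}$ and $\|D^m\nu\|\le Cr^{1-m}$ for $0\le m\le k$.

Fix three smooth functions:

- $b$ takes values in $[0,1]$, and equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$;
- $g(w)$ equals $-w$ on $[0,1]$ and $w^{(k+1)/2}$ on $[2,\infty)$;
- $V$ is convex and nonincreasing, vanishes on $[-3,\infty)$, and has $V(-4)=4$.

For $\epsilon\in(0,1)$ and $L_1\ge1$, define

$$F=\delta^k(\epsilon-a)\tau-\big(\epsilon\delta^{k-1}+b(w)r^{k-1}\big)\nu-V'(\xi_1)e_1,$$

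$$W=u+V(\xi_1)+L_1\delta^{k+1}g(w).$$

The field $F$ is bounded in $C^k$ uniformly in $\delta$ and $\epsilon$. Also $\|D^m(W-V)\|\le Cr^{k+1-m}$ for $m=1,2$.

**The clock.** Let $z\in\mathbb R^{n-1-d}$. For part (a), set $Z(z)=-z$ and $h=0$. For part (b), $z$ has at least two coordinates. Put $H=z_2^2-z_1^2+z_1^4$ and

$$Z_0=(z_2,\ z_1-2z_1^3)-\tfrac12(1-2z_1^2)\big(z_1-z_1^3,\ z_2(1-2z_1^2)\big).$$

The first two components of $Z$ equal $Z_0$ where $H\le1$ and $-(z_1,z_2)$ where $H\ge2$, with a smooth convex interpolation. Each further component is $-z_i$. Let $h(z_1)\ge0$ be smooth, equal to $0$ for $z_1^2\le3/4$ and to a constant $L_2$ for $z_1^2\ge7/8$.

Along $Z_0$ we have $\dot H=-(1-2z_1^2)^2H$, and along $-z$ we have $\dot H\le-2H$. So $|H|$ never increases. It can remain constant and nonzero on a time interval only at the two equilibria with $H=-1/4$. By compactness, $|H|$ decays at a uniform exponential rate from bounded subsets of $\{H\ge-3/16\}$. In particular, the figure eight

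$$\Gamma=\{H=0,\ z_i=0\text{ for }i\ge3\}$$

is asymptotically stable. On $\Gamma$ we have $|\dot z_1-z_2|\le|z_2|/2$, and $Z\ne0$ at $z_1=\pm1$. Each loop is therefore an orbit homoclinic to $0$.

The clock has long quiet periods:

> **(Q)** For $t\ge1$, each trajectory of $Z$ from a fixed bounded set has $h=0$ throughout some interval of length $t$ in $[0,Ct]$.

To see this, suppose $h\ne0$ at some time in $[0,t]$. At that time $H\ge-3/16$. The distance to $\Gamma$ then decays exponentially, since in the $(z_1,z_2)$-plane it is at most $C|H|^{1/2}$. After a further time $Ct$, Gronwall's inequality shows that $z$ follows an orbit on $\Gamma$ within $1/10$ for a time $2t+C'$. Here $C'$ bounds the length of the single interval on which such an orbit can have $z_1^2\ge1/2$. This proves (Q).

**The model.** Let $\zeta=(\xi,z)$, $\xi_b=(-3,0)$ and $\kappa\in(0,1)$. Take smooth monotone cutoffs of $\xi_1$: $\chi_0$ falls from $1$ to $0$ on $[3,4]$, and $\chi_1$ rises from $0$ to $1$ on $[5,6]$. Define

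$$\hat F=(1-\chi_1)\big(F-h\chi_0(\xi-\xi_b),\ Z\big)+\chi_1\big(\kappa(7-\xi_1),\,-\xi_\perp,\,-z\big).$$

Fix a large $R\ge d+8$, and let $\mathcal P$ be the set where $|\xi_1|,\|\xi_\perp\|,\|z\|\le R$. Whenever one of these three norms is at least $R$, both $\hat F$ and $-\zeta$ decrease it at speed at least $\kappa$. Put $\tilde F=\omega\hat F-(1-\omega)\zeta$, where $\omega$ is a compactly supported cutoff equal to $1$ near $\mathcal P$.

Embed these coordinates in the simplex by $x=\mathbf 1/n+\gamma(\zeta,-\sum_i\zeta_i)$. Let $v(x)$ be the image of $\tilde F+\zeta$ under the linear part of this map, and set

$$\lambda_{ij}(x)=\frac1n+\frac{v_j(x)-v_i(x)}{2nx_i}.$$

The resulting drift is $\mathbf 1/n-x+v$, which is $\tilde F$ in the coordinates $\zeta$. For small $\gamma\in(0,1)$, all rates lie in $[1/(2n),2/n]$, and so do all $x_i$ on the support of $\omega$. The first two conditions therefore hold uniformly in $\delta$, $\epsilon$ and $\kappa$.

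The parameters are fixed in the order $L_1$, $L_2$, $\gamma$, $L_3$, $(\epsilon,\theta)$, $\kappa$, where $L_3$ and $\theta$ appear below. Finally $\delta$ is taken small and $M$ large.

**Lemma 4.** *The model satisfies both stability conditions with $\zeta^*=(7,0,0)$, with $\Lambda$ independent of $\delta$, and with $T\le C\delta^{-2k}$.*

*Proof.* Every trajectory enters $\mathcal P$ in bounded time and stays there. The set $\mathcal P\cap\{\xi_1\ge6\}$ is forward invariant, and on it the dynamics is linear, stable and independent of $\delta$. It suffices to show that this set is reached in time $C\delta^{-2k}$.

While $h\chi_0=0$, the norm $\|Y\|$ decays at rate at least $\epsilon\delta^{k-1}$. After time $t_1=C\delta^{1-k}\log(1/\delta)$ we have $\|Y\|\le\delta^2$. From then on $b=0$ and $\|\nu\|\le C\delta^2$, so Lemma 3 gives $\dot u\ge c\delta^{2k}$ while $\xi_1\le6$. Since $u$ is bounded, a period of length $t_2=C\delta^{-2k}$ with $h\chi_0=0$ suffices. This settles the model for part (a).

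In the model for part (b), $z$ follows $Z$ while $\xi_1<5$. By (Q), the trajectory reaches $\xi_1\ge5$ within time $Ct_2$. On $4\le\xi_1\le6$ we have $\dot\xi_1\ge-\delta^k$, and $\dot\xi_1>0$ once $\|Y\|\le\delta^2$. As $\delta^kt_1<1$, the trajectory never returns to $\xi_1=4$. Thus $\chi_0=0$ from then on. $\square$

**The generator.** On $\mathcal P$, the CTMC jumps from $\zeta$ to $\zeta+y/M$ at rate $Mq_y$, where $q_y\in[1/(4n^2),4/n^2]$ and $\sum_yq_yy=\hat F$. The vectors $\gamma y$ form a fixed finite set containing all $\pm e_i$. Put

$$\Phi=e^{\theta MW},\qquad E_y=M^2\big(W(\zeta+y/M)-W(\zeta)\big)-My\cdot\nabla W.$$

Always $|E_y|\le C$. If $M\delta\to\infty$ and $\xi_1\ge-2$, then $r$ changes by a bounded factor along a jump, so $|E_y|\le Cr^{k-1}$.

Suppose in addition that $a\le1/4$. Along the jump, $DY$ changes by $o(1)$ and

$$D^2W=D^2u-2L_1\delta^{k-1}\big(DY^\top DY+Y\cdot D^2Y\big).$$

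Consequently,

$$\sum_yq_yE_y\le\gamma^{-2}\delta^{k-1}\big(C-L_1(c-C\sqrt a-o(1))\big),$$

with $c,C$ independent of $\gamma$ and $L_1$. Fix a small $a_0\in(0,1/4)$ and a large $L_1$ so that, in this regime,

$$\sum_yq_yE_y\le-\delta^{k-1}\qquad\text{when }a\le a_0.\tag{7}$$

Enlarge $L_1$ so that also $\nu\cdot\nabla(W-V)\ge r^{k+1}$ when $w\ge2$. This is possible because the left side is then $\nu\cdot\nabla u+L_1(k+1)\|Y\|^{k+1}$.

We now bound $F\cdot\nabla W$. Paired with $\nabla(W-V)$, the $\tau$ term of $F$ contributes at most $C\epsilon r^{2k}-ca\delta^{2k}$, and the $\nu$ term at most $(C\epsilon-b)r^{2k}$. At every point, either $r\le2\delta$ or $b=1$. The terms involving $V$ contribute at most $-V'^2+2\delta^k|V'|$.

Using $e^x-1\le x+Cx^2$ for bounded $x$, we obtain for small $\theta$

$$\frac{G\Phi}{\theta M\Phi}\le\big(-ca+C(\epsilon+\theta)\big)r^{2k}-\tfrac12V'^2+2\delta^k|V'|+\frac1M\sum_yq_yE_y+\frac{C\theta}{M^2}\max_yE_y^2\tag{8}$$

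at all points of $\mathcal P$ with $\xi_1\le5$ and $h=0$. We require $C(\epsilon+\theta)\le ca_0/2$. The first term is then at most $C\delta^{2k}$ everywhere.

Let $\mathcal O=\{-4<\xi_1<5,\ \|\xi_\perp\|<R-1\}$. For small $\delta$, the definition of $W$ gives

$$W\ge\bar u+\tfrac92\delta^k\ \text{ on }\mathcal P\setminus\mathcal O,\qquad W>\tfrac12\ \text{ where }\xi_1\ge2.\tag{9}$$

**The trap in part (a).** Take $M=\lceil L_3\delta^{-k-1}\rceil$ with $L_3\ge1$. For $\xi_1\ge-2$, the right side of (8) is at most

$$\begin{cases}\big(-ca_0+C(\epsilon+\theta)+C/L_3\big)r^{2k},&a\ge a_0,\\[2pt]\big(C(\epsilon+\theta)-1/(2L_3)\big)\delta^{2k},&a\le a_0,\end{cases}$$

where the second line uses (7). Choose $L_3$ large, and then $\epsilon$ and $\theta$ small, so that both are negative.

If $\xi_1\le-2$ and $W\ge1/2$, then $|V'|\ge c$ or $\|Y\|\ge c$, so (8) is negative there too for small $\delta$. Hence $G\Phi\le CMe^{\theta M/2}$ on $\mathcal P\cap\mathcal O$.

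Start the CTMC within $C/\sqrt M=O(\delta)$ of $(3,0,0)$, where $W\le\bar u+4\delta^k$. By Dynkin's formula and (9), the probability of leaving $\mathcal O$ by time $S$, before $\|z\|$ reaches $R$, is at most

$$e^{-\theta M\delta^k/2}+CMSe^{-\theta M/2}.$$

Here $M\delta^k\to\infty$. Since $\dot z=-z$, estimate (3) bounds the probability that $\|z\|$ reaches $R$ by $C(1+S)e^{-cM}$. Thus there is $c_*>0$, independent of $\kappa$, such that

$$P\big(\xi_1(t)<5\text{ for all }t\le e^{c_*M}\big)\ge\tfrac12.\tag{10}$$

**The trap in part (b).** Let $M_0\le M\le\delta^{-2k}$. Now (8) gives $G\Phi\le C\Phi$ wherever it applies. Fix $\eta_1\in(0,1)$ such that $W\le1/4$ on $\|\xi-\xi_b\|\le\eta_1$ for small $\delta$.

Near $z=0$, use the coordinates $\alpha,\beta=z_2\pm z_1\sqrt{1-z_1^2}$, in which $H=\alpha\beta$. Both axes are invariant, so $\dot\alpha=m_+\alpha$ and $\dot\beta=-m_-\beta$ for smooth functions with $m_+(0)=1/2$ and $m_-(0)=3/2$. Fix $\eta_2>0$ such that $m_\pm\ge1/4$ and $h=0$ on the box $|\alpha|,|\beta|\le2\eta_2$.

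Call the two points of $\Gamma$ with $(\alpha,\beta)=(\pm\eta_2,0)$ the *exit points*. Fix $t_3\ge1$ such that their orbits have completed the loop and satisfy $\alpha=0$ and $|\beta|\le\eta_2/4$ at time $t_3$. For large $L_2$, the following holds.

> **(R)** A trajectory that starts in $\mathcal P$, with $\xi_1\le5/2$ and $z$ sufficiently near an exit point, keeps $\xi_1\le3$ on $[0,t_3]$. At time $t_3$ it satisfies $\|\xi-\xi_b\|\le\eta_1/2$ and $|\alpha|,|\beta|\le\eta_2/3$.

The first assertion holds because $\dot\xi_1\le\delta^k$ on $1\le\xi_1\le5$. The clock spends an interval of length at least $c$ in $\{h=L_2\}$, during which $\frac d{dt}\|\xi-\xi_b\|\le C-L_2\|\xi-\xi_b\|$. At the end of that interval, $\|\xi-\xi_b\|\le\eta_1/4$. In the unit ball around $\xi_b$, only the term $\delta^k(\epsilon-a)e_1$ can increase this distance. This proves (R).

Call a state *ready* if $\|\xi-\xi_b\|\le\eta_1$ and $|\alpha|,|\beta|\le\eta_2/2$. A *round* starts at a ready state and waits until the first time $\sigma$ at which

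$$W\ge\tfrac12,\qquad\max(|\alpha|,|\beta|)\ge\eta_2,\qquad\text{or}\qquad\|z\|\ge R.$$

It then runs for a further time $t_3$. By (9), the CTMC is in $\mathcal P\cap\{\xi_1<2\}$ while it waits.

To bound $\sigma$, put $\hat\alpha=\alpha\sqrt{c_0M}$ and $\Xi=1/(1+\hat\alpha^2)$. The jumps of $\hat\alpha$ are $O(M^{-1/2})$, so before time $\sigma$ Taylor's formula gives

$$\frac{G\Xi}{\Xi}=-\frac{2m_+\hat\alpha^2}{1+\hat\alpha^2}+c_0\frac{3\hat\alpha^2-1}{(1+\hat\alpha^2)^2}\sum_yq_y(y\cdot\nabla\alpha)^2+O(M^{-1/2}).$$

The sum lies between two positive constants. The second term is uniformly negative for $|\hat\alpha|\le1/2$. For small $c_0$, the first term dominates elsewhere. Hence $G\Xi\le-c\,\Xi$. Since $\Xi\ge c/M$, optional stopping for $e^{ct}\Xi$ and $e^{-Ct}\Phi$ gives

$$P(\sigma>c_1M)\le CMe^{-cc_1M},\qquad P\big(\sigma\le c_1M,\ W(\zeta(\sigma))\ge\tfrac12\big)\le e^{Cc_1M-\theta M/4}.$$

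Taking $c_1$ small shows that a wait ends with $W\ge1/2$ with probability at most $Ce^{-cM}$.

Choose $t_*\ge t_3$ large and $\eta$ small in (3). Because $\Gamma$ is asymptotically stable, a faithful path that starts sufficiently near $\Gamma$ keeps $z$ in a prescribed small neighborhood of $\Gamma$ as long as $\xi_1\le4$. Because $\dot\beta=-m_-\beta$, such a path also keeps $|\beta|<\eta_2$ during each wait.

So, on a faithful path, a wait that ends with $W<1/2$ ends near an exit point. By (R), that round keeps $\xi_1<4$ and finishes in a ready state. Each round lasts at least one unit of time. The strong Markov property, a union bound over rounds and (3) now give (10) for every ready initial state sufficiently near $\Gamma$. Again $c_*$ is independent of $\kappa$.

*Proof of Theorem 2.* Let $\mathcal U$ be the ball of radius $\kappa$ around $\zeta^*$, with $\kappa$ small and $\delta^k\le\kappa$. From any state in $\mathcal U$, follow this admissible path.

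1. Move straight to $\zeta^*$ in unit time.
2. Move along the $\xi_1$-axis at speed $\kappa$, to $\xi_1=3$ in part (a) and to $\xi_1=2$ in part (b).
3. In part (b), move $z$ in unit time to the point $(\alpha,\beta)=(\kappa,0)$ of $\Gamma$. Then follow the flow until time $t_3$ after $z$ reaches the exit point.

On each controlled portion, both the velocity and the drift are $O(\kappa)$. These portions last $O(1/\kappa)$ in total, so the action is at most $C\kappa$. The total duration $t_4$ does not depend on $\delta$, $M$ or the starting state. For large $M$, inequality (10) applies to every state within $C/\sqrt M$ of the endpoint; in part (b) this follows from (R).

Put $m=\lfloor e^{c_*M}/t_4\rfloor$. By Lemma 1 and (10), from every state in $\mathcal U$,

$$P\big(\zeta(it_4)\notin\mathcal U\text{ for }1\le i\le m\big)\ge\tfrac12e^{-C(1+t_4+\kappa M)},$$

with $C$ independent of $\kappa$. For the stationary CTMC, the events

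$$\{\zeta(jt_4)\in\mathcal U,\ \zeta((j+i)t_4)\notin\mathcal U\text{ for }1\le i\le m\},\qquad0\le j<m,$$

are disjoint. Therefore

$$\pi(\mathcal U)\le2m^{-1}e^{C(1+t_4+\kappa M)}.$$

Fix $\kappa$ with $C\kappa<c_*/2$. For large $M$ we get $\pi(\mathcal U)\le1/2$, and so $\mathcal E_M\ge\gamma^2\kappa^2/2$.

Given a large $T$, choose the smallest $\delta=\rho^J$ for which the bound $C\delta^{-2k}$ of Lemma 4 is at most $T$. Then $\delta^{-2k}\ge cT$. Part (a) has $M\ge\delta^{-k-1}\ge cT^{(k+1)/(2k)}$, and part (b) covers all $M_0\le M\le\delta^{-2k}$. $\square$

## V. Conclusion

For rates bounded away from zero and bounded in $C^2$, with fixed local stability constants, the constant in Ying's theorem grows at most linearly in the time needed to approach the equilibrium. Linear growth occurs with seven or more states. A bound independent of that time holds for all such models exactly when there are at most four states. We have not determined the exponent for five and six states, which lies between $3/4$ and $1$. The lower bounds control only finitely many derivatives and make no claim about polynomial rates.
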